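# An Inverse-Square Law for Belief Propagation with Finite Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Belief propagation reconstructs the root of a noisy $d$-ary tree down to the Kesten–Stigum threshold, and no message-passing algorithm with a finite alphabet can do so. Two quantitative questions have stayed open: (1) how close to the threshold can an algorithm with $L$ symbols get; and (2) how much accuracy does it lose above its own threshold? Let $\theta$ be the correlation along an edge, let $\tau=d\theta^2-1$, and let $M$ be the largest limiting information about the root that such an algorithm can keep. For all small $\tau>0$ we prove
$$\Big(\tau-\frac{C}{L^2}-C\tau^2\Big)_+\le \frac{d-1}{d}\,M\le\Big(\tau-\frac{c}{L^2}+C\tau^2\Big)_+ ,$$
where $c,C>0$ are universal constants. The threshold for $L$ symbols therefore lies at $\tau=\Theta(L^{-2})$ for every degree, which answers the first question. Earlier work placed it between two unspecified powers of $L$. The same bound answers the second question near the threshold: keeping a $1-\gamma$ fraction of the information of belief propagation takes $\frac12\log_2\frac1{\gamma\tau}+O(1)$ bits per message, for $\gamma\ge C\tau$. Finally, we find the sharp constant as $d\to\infty$, uniformly in $L$. It is given by the optimal $L$-level quantizer of a Gaussian variable.

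## 1 Introduction

We work in the broadcast model on the $d$-ary tree of depth $n$, where $d\ge2$. The root carries a uniform spin $\sigma\in\{\pm1\}$. Each child copies the spin of its parent and flips it independently with probability $\varepsilon<1/2$. The learner observes the leaves and estimates $\sigma$. This is a basic latent tree model, and it underlies the analysis of community detection and phylogenetic reconstruction. We write
$$\theta=1-2\varepsilon,\qquad \lambda=d\theta^2,\qquad \tau=\lambda-1,\qquad \beta=\frac{d-1}{d}.$$

In an *$L$-symbol algorithm*, with $L\ge2$, each leaf maps its spin to a message in $[L]$. Each internal vertex maps the messages of its children to a message in $[L]$. The rules may differ between vertices, depend on $(n,d,\theta)$, and use private randomness. We measure the root message $Y$ by its $\chi^2$-information
$$s=\mathbb E\big[\mathbb E[\sigma\mid Y]^2\big].$$
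The best guess of $\sigma$ from $Y$ is correct with probability between $(1+s)/2$ and $(1+\sqrt s)/2$.

Let $M=M(d,\theta,L)$ be the limit, as $n\to\infty$, of the largest $s$ over all $L$-symbol algorithms. Let $I\ge M$ be the corresponding limit for belief propagation (BP), which computes the exact posterior. It is classical that $I>0$ exactly when $\tau>0$ [2, 4, 8]. The threshold for finite memory is
$$\tau_*(d,L)=\inf\{d\theta^2-1:\ M(d,\theta,L)>0\}.$$

Evans, Kenyon, Peres and Schulman [4] conjectured that bounded memory cannot reach the BP threshold. Mossel [10] verified this for one-bit messages and a single odd rule. Jain, Koehler, Liu and Mossel [7] proved the conjecture, and showed that the gap in noise level lies between $L^{-C_d}$ and $L^{-c_d}$ for some positive exponents $c_d,C_d$. To our knowledge these are the best previous bounds. They leave open what the critical exponent is and whether it depends on $d$.

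We show that the exponent is $2$. In Corollary 1 we prove, for all $d,L\ge2$, that
$$\frac{c}{L^2}\le\tau_*(d,L)\le\frac{C}{L^2}.$$
Equivalently, the largest tolerable flip probability falls short of the Kesten–Stigum value by $\Theta(d^{-1/2}L^{-2})$. Behind this is a two-sided estimate of $M$ itself, which also determines the memory needed for a prescribed accuracy.

We further identify the constant for large degree. Let $D_L$ be the least mean squared error of an $L$-level quantizer of a standard Gaussian variable $G$. In Theorem 4 we prove that
$$\tau_*(d,L)=(1+o(1))\,\frac{D_L}{1-D_L}\qquad\text{as }d\to\infty,\text{ uniformly in }L\ge2 .$$

The general plan of the impossibility proof is due to [7]: nearly optimal messages are nearly Gaussian, and quantizing a Gaussian loses information. Our main new ingredient is a Gaussian approximation whose error is the square root of the loss in a single layer, with no accumulation over depth.

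Section 2 relates message passing to quantization, and Section 3 analyzes one layer. Section 4 states the main bound, Section 5 derives the memory requirement, and Section 6 treats the sharp constant. Section 7 discusses the method and its limits. The proofs are collected in Section 8, and Section 9 concludes. Throughout, $c$ and $C$ are positive universal constants that may change from line to line.

## 2 Message Passing and Its Relationship to Quantization

A *channel* $W$ is the conditional law of a finitely valued message $Y$ given a uniform spin $\sigma$. Its *magnetization* is $X=\mathbb E[\sigma\mid Y]$, and its information is $s(W)=\mathbb EX^2$. We have $\mathbb EX=0$ and
$$W(y\mid\sigma)=\mathbb P(Y=y)\,(1+\sigma X(y)).\tag{1}$$
Conversely, (1) turns any centered law on at most $L$ points of $[-1,1]$ into an $L$-symbol channel with that magnetization law.

Consider a vertex with spin $\sigma$ whose children have channels $W_1,\dots,W_d$, messages $Y_i$, and magnetizations $X_i$. Define
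$$\xi_i=\mathbb E[\sigma\mid Y_i]=\theta X_i,\qquad b_i=\mathbb E\xi_i^2,\qquad a=\sum_i b_i,$$
$$T=\sum_i\xi_i,\qquad Z=\mathbb E[\sigma\mid Y_1,\dots,Y_d].$$
Thus $Z$ is the BP update and $T$ is its linearization. The $Y_i$ are independent given $\sigma$. We write $\mathbb E_Q$ for expectation under the product $Q$ of their marginal laws.

A rule produces a message $Y$ with magnetization $X=\mathbb E[Z\mid Y]$. Hence $\mathbb EX^6\le\mathbb EZ^6$, and the information lost by the rule is
$$q=\mathbb EZ^2-\mathbb EX^2=\mathbb E(Z-X)^2 .$$
For a real random variable $V$, put
$$D_L(V)=\inf_{|\mathcal A|\le L}\mathbb E\operatorname{dist}(V,\mathcal A)^2,$$
so that $D_L=D_L(G)$.

**Lemma 1 (proved in 8.1).** *As the rule ranges over all $L$-symbol rules, $\mathbb EX^2$ takes exactly the values in $[0,\ \mathbb EZ^2-D_L(Z)]$. Moreover, there is a set $\mathcal A_L$ of at most $L$ points such that $\operatorname{dist}(x,\mathcal A_L)\le\pi(1+x^2)/L$ for all real $x$.*

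The next lemma lets us handle arbitrary vertex-dependent rules through a single invariant class.

**Lemma 2 (proved in 8.1).** *The limit defining $M$ exists and is nondecreasing in $\theta$ and $L$. There is a compact class $\mathcal C$ of $L$-symbol channels such that $\max_{\mathcal C}s=M$ and every member of $\mathcal C$ is the output of a rule applied to $d$ members of $\mathcal C$.*

We call a channel in $\mathcal C$ *extremal* if its information is $M$.

## 3 Information Loss in One Layer

We begin with bounds of the type used in [4], including a proof that covers asymmetric channels.

**Lemma 3 (proved in 8.2).** *Let $\theta<1$. Then $\mathbb EZ^2\le a$. If also $0\le\tau\le1$, then $M\le I\le12\tau$.*

**Definition 1 (Admissible parameters).** The pair $(d,\theta)$ is *admissible* if $1\le\lambda\le2$ and $d\operatorname{artanh}(\theta)^6\le0.95$.

The function $\operatorname{artanh}(\theta)^6/\theta^2$ is increasing, tends to $0$ at $0$, and is less than $0.94$ at $\theta=2^{-1/2}$. Hence there is a universal $\tau_0>0$ such that all pairs with $0\le\tau\le\tau_0$ are admissible. We will decrease $\tau_0$ finitely many times. All pairs with $1\le\lambda\le2$ and sufficiently large $d$ are also admissible.

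**Definition 2 (Regular channel).** For $0<m\le1$, a channel is *$m$-regular* if $\mathbb EX^2\le m$ and $\mathbb EX^6\le Km^3$. Here $K\ge15$ is a universal constant fixed in Section 8.3.

**Lemma 4 (proved in 8.3).** *Let $(d,\theta)$ be admissible.*

*(a) If the children are $m$-regular, then*
$$\mathbb EZ^6\le Km^3,\qquad \mathbb ET^6+\mathbb E_QT^6\le Cm^3,\qquad \mathbb E(Z-T)^2\le Cm^3,$$
*and $|\mathbb EF-\mathbb E_QF|\le2m(\mathbb E_QF^2)^{1/2}$ for every function $F$ of their messages.*

*(b) We have $\mathbb ET^2=a+\sum_{i\ne j}b_ib_j$ and*
$$\mathbb EZ^2=a-\sum_{i\ne j}b_ib_j+\mathbb E(Z-T)^2.\tag{2}$$

*(c) If $M>0$, every channel in $\mathcal C$ is $M$-regular.*

We measure the distance to a Gaussian in two ways. Let $\mathrm{Wass}$ be the Wasserstein-1 distance. For a centered variable $V$ of variance $v$, set
$$\omega(V)=\mathrm{Wass}(V,\sqrt v\,G),\qquad \zeta(V)=\sup_{f\in C^3,\ |f'''|\le1}\big|\mathbb Ef(V)-\mathbb Ef(\sqrt v\,G)\big|.$$
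The second is Zolotarev's metric of order three [13].

**Lemma 5 (proved in 8.4).** *Let $(d,\theta)$ be admissible and let the children be $m$-regular. Put $U_i=X_i/\sqrt m$, order the variances so that $v_1\ge\dots\ge v_d$, and let $\bar v$ be their average. Let $X$ be the output magnetization of any rule with any finite alphabet. Put $U=X/\sqrt m$ and $e=\sqrt{q/m}+m+\tau$. Then $\big|\sqrt{\mathbb EU^2}-\sqrt{\bar v}\big|\le Ce$, and*
$$\zeta(U)\le d^{-3/2}\sum_{i=1}^d\zeta(U_i)+Ce.\tag{3}$$
*If $\bar v>0$, then also*
$$\omega(U)\le\frac1{\sqrt d}\Big(\omega(U_1)+\frac1{\bar v}\sum_{i=2}^d\frac{\zeta(U_i)}{i-1}\Big)+Ce.\tag{4}$$

In particular, Lemma 5 applies to $X=Z$, with $q=0$.

## 4 Inverse-Square Bound on the Cost of Finite Memory

We can now state the main theorem.

**Theorem 1 (proved in 8.6).** *There are universal constants $c,C,\tau_0>0$ such that, for all $d,L\ge2$ and $0<\tau\le\tau_0$,*
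$$\Big(\tau-\frac{C}{L^2}-C\tau^2\Big)_+\le\beta M\le\Big(\tau-\frac{c}{L^2}+C\tau^2\Big)_+ .$$
*The lower bound is achieved by rules that depend only on the height of the vertex.*

The theorem expresses a balance. Branching increases the information by a fraction $\tau$ in each layer. Redundancy among the children removes a fraction close to $\beta M$, and the remainder must pay for quantization. The next result shows that a small remainder forces the messages to be close to Gaussian.

**Proposition 1 (proved in 8.5).** *There is a universal $C_1$ with the following property. Let $0<\tau\le\tau_0$ and $M>0$, and put $\eta=\tau-\beta M+C_1\tau^2$. Then $\eta\ge\tau^2$. An extremal channel, produced from children in $\mathcal C$, satisfies $q\le M\eta$ and*
$$\mathrm{Wass}\Big(\frac X{\sqrt M},G\Big)\le C\sqrt\eta,\qquad \mathrm{Wass}\Big(\frac Z{\sqrt M},G\Big)\le C\Big(\tau+\frac{\log(2d)}{\sqrt d}\sqrt\eta\Big).$$

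**Corollary 1 (proved in 8.7).** *For all $d,L\ge2$, we have $c/L^2\le\tau_*(d,L)\le C/L^2$.*

## 5 Accuracy and Memory of Belief Propagation

The behavior of unquantized BP near the threshold was studied in [6, 12]. Our estimates recover its first-order expansion $\beta I=\tau+O(\tau^2)$. Comparing it with Theorem 1 gives the memory needed to approach BP.

**Corollary 2 (proved in 8.7).** *Let $0<\tau\le\tau_0$ and $C\tau\le\gamma<1$. The least $L$ for which $M\ge(1-\gamma)I$ satisfies*
$$\log_2L=\tfrac12\log_2\frac1{\gamma\tau}+O(1),$$
*where the $O(1)$ term is bounded by a universal constant.*

Up to constant factors, each additional bit thus divides the relative loss of information by four.

## 6 The Sharp Constant

### 6.1 Quantization of Nearly Gaussian Variables

We use the following classical result.

**Theorem 2 ([3]; see also [5, Theorem 6.2]).** *If a real variable $V$ has density $p$ and a finite third absolute moment, then $L^2D_L(V)\to\frac1{12}\big(\int p^{1/3}\big)^3$. In particular, $L^2D_L\to A:=\sqrt3\,\pi/2$.*

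Our variables are discrete and change with $L$, so we need a stable version.

**Lemma 6 (proved in 8.8).** *Let $V_L$ be random variables, with $L\to\infty$ along any sequence.*

*(a) If $L\cdot\mathrm{Wass}(V_L,G)\to0$, then $\liminf L^2D_L(V_L)\ge A$.*

*(b) If $V_L\to G$ in law and $\mathbb EV_L^6\le K$, then $\limsup L^2D_L(V_L)\le A$.*

This gives an explicit constant on the algorithmic side for every degree.

**Theorem 3 (proved in 8.9).** $\displaystyle\limsup_{L\to\infty}\ \sup_{d\ge2}L^2\tau_*(d,L)\le\frac{\sqrt3\,\pi}{2}$.

### 6.2 The Threshold for Large Degree

For large degree, Gaussian quantization determines the threshold for every alphabet size.

**Theorem 4 (proved in 8.10).**
$$\lim_{d\to\infty}\ \sup_{L\ge2}\Big|\frac{1-D_L}{D_L}\,\tau_*(d,L)-1\Big|=0 .$$

Thus the critical value of $d\theta^2$ tends to $1/(1-D_L)$. With the values of $D_L$ tabulated in [9], this is $\pi/2$ for one bit, about $1.133$ for two bits, and about $1.036$ for three bits. The first value is the familiar large-degree threshold of recursive majority.

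## 7 Discussions

### 7.1 The Relationship to Earlier Gaussian Approximations

The proof in [7] combines information inequalities with optimal transport. To obtain the exact order by such a comparison, the Gaussian approximation must be accurate at scale $1/L$. Each layer already perturbs the message at that scale, so the errors of successive layers cannot simply be added.

Inequalities (3) and (4) discount old errors geometrically. The metric $\zeta$ contracts under normalized summation, but it is too weak to detect atoms at the right scale. The metric $\omega$ detects them, and in (4) it is charged to only one child. The pairing of these two metrics comes from Zolotarev's work on the central limit theorem [13], and the use of $\zeta$ on distributional recursions is the contraction method [11]. The class $\mathcal C$ allows us to apply these tools to arbitrary rules.

### 7.2 The Constant at a Fixed Degree

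We do not determine $\lim_L L^2\tau_*(d,L)$ for fixed $d$, nor prove that it exists. Our results place all its limit points in $[c,A]$, and show that they tend to $A$ as $d\to\infty$. A sum of a few discrete messages can retain lattice structure at scale $1/L$, which a quantizer might exploit. Proposition 1 makes this effect negligible only for large $d$.

## 8 Proofs

### 8.1 Proofs of Lemmas 1 and 2

For $k\ge1$, the moment $\mathbb EX^{2k}=\sum_y\mathbb P(Y=y)X(y)^{2k}$ is continuous in the channel. This holds also where a symbol has probability zero, because $|X|\le1$.

*Lemma 1.* Since $X$ takes at most $L$ values, $q\ge D_L(Z)$. The rule that reports the nearest point of $\mathcal A$ to $Z$ has $q\le\mathbb E\operatorname{dist}(Z,\mathcal A)^2$. There are finitely many deterministic rules, so one of them has $q=D_L(Z)$. Mixing it with a constant rule moves $\mathbb EX^2$ continuously to zero.

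Let $N=\lceil L/2\rceil$ and $\mathcal A_L=\{\tan(\pi j/2N):|j|<N\}$, which has $2N-1\le L$ points. Rounding $x$ toward zero in this set changes $\arctan x$ by at most $\pi/L$. It therefore changes $x$ by at most $\pi(1+x^2)/L$.

*Lemma 2.* Let $\mathcal C_0$ be the set of all $L$-symbol channels. Let $\mathcal C_{n+1}$ be the set of outputs of rules applied to $d$ members of $\mathcal C_n$. Then $\mathcal C_n$ is exactly the set of root channels achievable at depth $n$.

The rules form a compact set, and the output is continuous in the rule and the children. So each $\mathcal C_n$ is compact. Since $\mathcal C_1\subseteq\mathcal C_0$, the sets decrease by induction. Put $\mathcal C=\bigcap_n\mathcal C_n$. Compactness gives $\max_{\mathcal C_n}s\downarrow\max_{\mathcal C}s$. A member of $\mathcal C$ has a representation with children in $\mathcal C_n$ for every $n$. A convergent subsequence of these representations yields one with children in $\mathcal C$.

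Monotonicity in $L$ is clear. For $\theta'<\theta$, a vertex can replace each incoming message, with probability $1-\theta'/\theta$, by an independent sample from its marginal law. By (1), this simulates edge correlation $\theta'$. Hence $\mathcal C_n(\theta')\subseteq\mathcal C_n(\theta)$ for all $n$. ∎

### 8.2 Proof of Lemma 3

Take two observations that are independent given $\sigma$, with posterior means $\xi,\xi'\in(-1,1)$. By (1), their joint law has density $1+\xi\xi'$ with respect to the product of the marginals. The joint posterior mean is $Z'=(\xi+\xi')/(1+\xi\xi')$. Using $1/(1+x)\ge1-x$ and $\mathbb E\xi=\mathbb E\xi'=0$, we get
$$1-\mathbb EZ'^2=\mathbb E_Q\frac{(1-\xi^2)(1-\xi'^2)}{1+\xi\xi'}\ge(1-\mathbb E\xi^2)(1-\mathbb E\xi'^2)-\mathbb E\xi^3\,\mathbb E\xi'^3 .$$
Since $|\mathbb E\xi^3|\le\mathbb E\xi^2$, and likewise for $\xi'$, we obtain $\mathbb EZ'^2\le\mathbb E\xi^2+\mathbb E\xi'^2$. Induction gives $\mathbb EZ^2\le a$.

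For BP, the third moments vanish by symmetry. Its information $I_n$ at depth $n$ therefore satisfies $1-I_{n+1}\ge(1-\theta^2I_n)^d$. Also $I_n\downarrow I$ by data processing. Put $x=\theta^2I$, so that $dx\le2$. For $0\le k<d$ we have $(1-x)^k\le1/(1+kx)\le1-kx/3$. Thus
$$I\le x\sum_{k=0}^{d-1}(1-x)^k\le dx\Big(1-\frac{(d-1)x}6\Big)\le\lambda I\Big(1-\frac I{12}\Big).$$
This gives $I\le12\tau$. ∎

### 8.3 Proof of Lemma 4

Let $\ell_i=\operatorname{artanh}\xi_i$ and $\Lambda=\sum_i\ell_i$, so that $Z=\tanh\Lambda$. Admissibility gives $\theta<0.77$. Hence
$$|\ell_i|\le\operatorname{artanh}(\theta)|X_i|,\qquad|\ell_i-\xi_i|\le C|\xi_i|^3 .$$
By (1), $\mathbb E[\xi_i\mid\sigma]=\sigma b_i$. Conditioning on $\sigma$ at most doubles the expectation of a nonnegative variable.

*Choice of $K$.* Suppose that $\mathbb EX_i^2\le m$ and $\mathbb EX_i^6\le\kappa m^3$ for all $i$. Hölder's inequality gives $\mathbb E|X_i|^k\le\kappa^{(k-2)/4}m^{k/2}$ for $2\le k\le6$. Put $N_k=\sum_i|\mathbb E[\ell_i^k\mid\sigma]|$. Since $d\theta^2\le2$,
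$$N_1\le Ca\le C\sqrt m,\qquad N_k\le C\kappa^{(k-2)/4}m^{k/2}\quad(2\le k\le5).$$

Expand $\mathbb E[\Lambda^6\mid\sigma]$ according to the partition of the six factors into blocks with equal index. After averaging over $\sigma$, the one-block partition contributes $\sum_i\mathbb E\ell_i^6\le0.95\kappa m^3$. By conditional independence, any other partition contributes at most the product of $N_k$ over its block sizes $k$. The total exponent of $\kappa$ in such a product is at most $3/4$. Therefore
$$\mathbb EZ^6\le\mathbb E\Lambda^6\le\Psi(\kappa)m^3,\qquad\Psi(\kappa)=0.95\kappa+C(1+\kappa^{3/4}).\tag{5}$$
Fix $K\ge15$ such that $\Psi(\kappa)<\kappa$ for all $\kappa\ge K$.

*(a)* The bound on $\mathbb EZ^6$ is (5) with $\kappa=K$. The same expansion bounds $\mathbb ET^6$ and $\mathbb E_QT^6$. Next,
$$|Z-T|\le\tfrac13|\Lambda|^3+C\sum_i|\xi_i|^3,$$
and
$$\mathbb E\Big(\sum_i|\xi_i|^3\Big)^2\le\sum_i\mathbb E\xi_i^6+4\Big(\sum_i\mathbb E|\xi_i|^3\Big)^2\le Cm^3 .$$
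This proves $\mathbb E(Z-T)^2\le Cm^3$.

The joint law of the messages has density $\sum_{|J|\text{ even}}\prod_{i\in J}\xi_i$ with respect to $Q$. These products are orthogonal under $Q$. So the density has variance at most $\cosh a-1\le a^2$, where we used $a\le2m\le2$. The last claim follows by Cauchy–Schwarz.

*(b)* For $i\ne j$, conditional independence gives $\mathbb E\xi_i\xi_j=b_ib_j$. Also $\mathbb EZT=\mathbb E\sigma T=a$. Expanding $\mathbb E(Z-T)^2$ gives (2).

*(c)* Let $\kappa=\max_{\mathcal C}\mathbb EX^6/M^3<\infty$. Lemma 2 and (5) give $\kappa\le\Psi(\kappa)$, so $\kappa<K$. ∎

### 8.4 Proof of Lemma 5

Write $v=\mathbb EU^2$. By Lemma 4,
$$\|U-T/\sqrt m\|_2\le\sqrt{q/m}+Cm,\qquad a\le\mathbb ET^2\le a+a^2,\qquad a=\lambda m\bar v .$$
These give $|\sqrt v-\sqrt{\bar v}|\le Ce$.

*Reduction to an independent sum.* Let $S=d^{-1/2}\sum_iU_i$, with the $U_i$ taken independent. Under $Q$, the variable $T/\sqrt m$ has the law of $\sqrt\lambda\,S$. Suppose that $f(0)=0$ and
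$$|f(x)-f(y)|\le|x-y|(1+x^2+y^2).\tag{6}$$
For variables $V,V'$ with bounded fourth moments, Cauchy–Schwarz gives $|\mathbb Ef(V)-\mathbb Ef(V')|\le C\|V-V'\|_2$. Apply this to the three pairs
$$(U,\ T/\sqrt m),\qquad(\sqrt\lambda\,S,\ S),\qquad(\sqrt v\,G,\ \sqrt{\bar v}\,G).$$
Since $|f(x)|\le|x|+|x|^3$, Lemma 4(a) also gives $|\mathbb Ef(T/\sqrt m)-\mathbb E_Qf(T/\sqrt m)|\le Cm$. Together these yield
$$|\mathbb Ef(U)-\mathbb Ef(\sqrt v\,G)|\le|\mathbb Ef(S)-\mathbb Ef(\sqrt{\bar v}\,G)|+Ce.\tag{7}$$

A 1-Lipschitz function satisfies these assumptions after we subtract $f(0)$. A test function for $\zeta$ satisfies them after we subtract its quadratic Taylor polynomial at $0$. Neither subtraction changes the left side of (7).

*Replacement.* Replace $U_1,\dots,U_d$ in $S$, in this order, by independent Gaussians of the same variances. At step $i$, condition on $U_j$ for $j>i$ and integrate out the earlier Gaussians. The step then compares $U_i$ with $\sqrt{v_i}\,G$ on a function
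$$g(u)=f_{r_i}\big(y+u/\sqrt d\big),\qquad f_r(x)=\mathbb Ef(x+\sqrt r\,G),$$
where $y$ is fixed and, by the ordering,
$$r_i=\frac{v_1+\dots+v_{i-1}}d\ge\frac{(i-1)\bar v}d .$$

If $|f'''|\le1$, then $|g'''|\le d^{-3/2}$. Summing over $i$ proves (3).

If $f$ is 1-Lipschitz, the first step costs at most $\omega(U_1)/\sqrt d$. For $r>0$,
$$|f_r'''(x)|=\frac{|\mathbb E[f'(x+\sqrt r\,G)(G^2-1)]|}{r}\le\frac1r,$$
because $\mathbb E|G^2-1|<1$. Hence step $i\ge2$ costs at most $d^{-3/2}\zeta(U_i)/r_i$. Summing proves (4). ∎

### 8.5 Proof of Proposition 1

By Lemma 4(c), we may use Lemmas 4 and 5 throughout $\mathcal C$ with $m=M$. Recall that $M\le12\tau$.

*Step 1: the information budget.* For $W\in\mathcal C$, let $\delta=1-s(W)/M\in[0,1]$. Represent $W$ with children in $\mathcal C$. Denote their corresponding values by $\delta_1\le\dots\le\delta_d$, with average $\bar\delta$. Then $a=\lambda M(1-\bar\delta)$, and
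$$\sum_{i\ne j}b_ib_j\ge\theta^4M^2\sum_{i\ne j}(1-\delta_i-\delta_j)=\beta\lambda^2M^2(1-2\bar\delta).$$
Substitute these into (2), and use $\mathbb EZ^2=M(1-\delta)+q$. For a suitable universal $C_1$, we obtain
$$\frac qM+(\lambda-2\beta\lambda^2M)\,\bar\delta\le\delta+\tau-\beta\lambda^2M+CM^2\le\delta+\eta-\tau^2 .$$
For small $\tau_0$, the coefficient of $\bar\delta$ is at least $1/1.1$. Taking $\delta=0$ shows that $\eta\ge\tau^2$. In general,
$$q\le M(\delta+\eta),\qquad\bar\delta\le1.1(\delta+\eta).\tag{8}$$

Define $\rho=\rho(W)=\sqrt{\delta+10\eta}$, and let $\rho_1\le\dots\le\rho_d$ be its values at the children. By (8), $d^{-1}\sum_i\rho_i^2\le1.11\rho^2$. Since $\rho\ge\tau>0$, we have
$$\rho_1\le\frac1d\sum_i\rho_i\le1.1\rho,\qquad e\le C\rho,\tag{9}$$
where $e$ is the error term of Lemma 5.

*Step 2: the smooth metric.* Let $B=\sup_{\mathcal C}\zeta(U)/\rho$. It is finite, because Taylor's theorem gives $\zeta(U)\le(\mathbb E|U|^3+\mathbb E|G|^3)/6\le C$. By (3) and (9),
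$$B\le\frac{1.1}{\sqrt d}B+C\le0.8B+C .$$
Therefore $\zeta(U)\le C\rho$ throughout $\mathcal C$.

*Step 3: the Wasserstein metric.* The sequence $\rho_i$ is nondecreasing and $1/(i-1)$ is decreasing. Step 2 and Chebyshev's sum inequality give
$$\sum_{i=2}^d\frac{\zeta(U_i)}{i-1}\le\frac C{d-1}\Big(\sum_{i=2}^d\rho_i\Big)\Big(\sum_{i=2}^d\frac1{i-1}\Big)\le C\rho\log(2d).\tag{10}$$
Let $B'=\sup_{\mathcal C}\omega(U)/\rho$, which is finite because $\omega(U)\le2$.

If $\bar v=1-\bar\delta\ge1/2$, then (4), (9) and (10) give $\omega(U)\le(0.8B'+C)\rho$, since $\log(2d)/\sqrt d$ is bounded. If $\bar\delta>1/2$, then (8) gives $\rho>1/2$, so $\omega(U)\le4\rho$. Hence $B'\le0.8B'+C$, and $\omega(U)\le C\rho$ throughout $\mathcal C$.

*Step 4: an extremal channel.* Now $\delta=0$, $\mathbb EU^2=1$ and $\rho=\sqrt{10\eta}$. The bounds on $q$ and $X$ follow from (8) and Step 3.

Also $1-\bar v\le1.1\eta\le C\tau\le1/2$. Apply Lemma 5 to the same children with $X=Z$, so that $e\le13\tau$. By (4), (9), (10) and Step 3,
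$$\omega(Z/\sqrt M)\le C\tau+C\frac{\log(2d)}{\sqrt d}\sqrt\eta .$$
The same lemma shows that the standard deviation of $Z/\sqrt M$ is within $C\tau$ of $1$. The bound on $Z$ follows. ∎

### 8.6 Proof of Theorem 1

*Upper bound.* We may assume $M>0$. For an extremal channel, $X/\sqrt M$ is supported on a set $\mathcal A$ of at most $L$ points. The Gaussian density is below $1/2$, so $\mathbb P(\operatorname{dist}(G,\mathcal A)\le r)\le Lr$. By Proposition 1,
$$C\sqrt\eta\ge\mathrm{Wass}(X/\sqrt M,G)\ge\mathbb E\operatorname{dist}(G,\mathcal A)\ge\int_0^{1/L}(1-Lr)\,dr=\frac1{2L}.$$
Thus $\eta\ge c/L^2$, which is the required inequality.

*Lower bound.* By Lemmas 1 and 4(a), there is a universal $C_2$ such that $s$-regular children give
$$D_L(Z)=sD_L(Z/\sqrt s)\le C_2s/L^2.$$
Define $s$ by $\beta s=\tau-C_2/L^2-3\tau^2$. We may assume $s>0$, and we have $s\le2\tau\le1$.

Let each leaf use the channel with magnetization $\pm\sqrt s$, which is $s$-regular. Suppose that all vertices at some height have the same $s$-regular channel, of information exactly $s$. By (2),
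$$\mathbb EZ^2-D_L(Z)\ge s\Big(\lambda-\beta\lambda^2s-\frac{C_2}{L^2}\Big)\ge s\Big(1+\tau-\beta s-3\tau^2-\frac{C_2}{L^2}\Big)=s .$$
Lemma 1 supplies a rule whose output has information exactly $s$. The output is $s$-regular, since $\mathbb EX^6\le\mathbb EZ^6\le Ks^3$. By induction, $M\ge s$. ∎

### 8.7 Proofs of Corollaries 1 and 2

*Corollary 1.* By Theorem 1, $M=0$ at $\tau=c'/L^2$ for a sufficiently small universal $c'$. Monotonicity gives $\tau_*\ge c'/L^2$.

Likewise, $M>0$ at $\tau=C'/L^2$ for a sufficiently large $C'$, once $L$ exceeds a universal $L_0$. For $L\le L_0$, it suffices to bound $\tau_*(d,2)$ uniformly in $d$. We have $\tau_*(d,2)\le d-1$, because $M=1$ at $\theta=1$. Moreover, $\tau_*(d,2)$ converges by Theorem 4, whose proof does not use this corollary.

*Corollary 2.* For small $\tau_0$, Theorem 1 with large $L$ shows that $I>0$. The second and sixth moments of the BP magnetization decrease with depth, by the Markov property and Jensen's inequality. So the ratio of the sixth moment to $I_n^3$ converges to some $\kappa$. By (5), $\kappa\le\Psi(\kappa)$, and hence $\kappa<K$.

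The BP channel is therefore $I_n$-regular for large $n$. Passing to the limit in (2) gives $I=\lambda I-\beta\lambda^2I^2+O(I^3)$. Together with $I\le12\tau$, this yields $\beta I=\tau+O(\tau^2)$.

Now apply Theorem 1 with $\gamma\ge C\tau$, for a sufficiently large $C$. The inequality $M\ge(1-\gamma)I$ forces $c/L^2\le2\gamma\tau$. Conversely, it holds as soon as $C_2/L^2\le\gamma\tau/2$. ∎

### 8.8 Proof of Lemma 6

Let $\varphi$ be the Gaussian density, and fix $R>1$.

*(a)* For a set $\mathcal A$ of at most $L$ points, let $h(x)=\min\{\operatorname{dist}(x,\mathcal A),R^2/L\}^2$. This function is $2R^2/L$-Lipschitz. Uniformly in $\mathcal A$, therefore,
$$\mathbb E\operatorname{dist}(V_L,\mathcal A)^2\ge\mathbb Eh(V_L)\ge\mathbb Eh(G)-o(L^{-2}).$$
Add to $\mathcal A$ a grid of spacing $R^2/L$ in $[-R,R]$. The resulting set $\mathcal A'$ has at most $L(1+2/R)+1$ points, and $h\ge\operatorname{dist}(\cdot,\mathcal A')^2$ on $[-R,R]$. Apply Theorem 2 to $G$ conditioned on this interval. It gives
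$$\liminf L^2D_L(V_L)\ge\frac1{12(1+2/R)^2}\Big(\int_{-R}^R\varphi^{1/3}\Big)^3 .$$
Let $R\to\infty$.

*(b)* Fix $0<\gamma<1/2$. Partition $[-R,R]$ into intervals $J_j$ of common length $w$, and put
$$p_j=\mathbb P(G\in J_j),\qquad\alpha_j=(1-2\gamma)\frac{p_j^{1/3}}{\sum_kp_k^{1/3}}.$$
Quantize $J_j$ with a uniformly shifted lattice of spacing $w/(\alpha_jL)$. This uses at most $\alpha_jL+2$ points. At each $x\in J_j$, the squared error averaged over the shift is $w^2/(12\alpha_j^2L^2)$.

Outside $[-R,R]$, use the set $\mathcal A_{\lfloor\gamma L\rfloor}$ from Lemma 1. For large $L$, the total number of points is at most $L$. We have $\mathbb P(V_L\in J_j)\to p_j$ and $\mathbb E[(1+V_L^2)^2;\,|V_L|>R]\le4K/R^2$. Hence
$$\limsup L^2D_L(V_L)\le\frac{\big(\sum_jw\,(p_j/w)^{1/3}\big)^3}{12(1-2\gamma)^2}+\frac C{\gamma^2R^2}.$$
Let $w\to0$, then $R\to\infty$, and then $\gamma\to0$. ∎

### 8.9 Proof of Theorem 3

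Fix $A'>A$, and set $\tau=A'/L^2$ and $s=\tau^2$. All statements below hold for large $L$, uniformly in $d$. Let $\mathcal S$ be the class of $s$-regular $L$-symbol channels with information exactly $s$ and with $\zeta(X/\sqrt s)\le L^{-1/4}$.

The class is nonempty. Indeed, let $X/\sqrt s$ be a normalized sum of $L-1$ independent signs. It takes $L$ values and has sixth moment at most $15$, and $|X|\le1$. The replacement argument of Section 8.4 gives $\zeta(X/\sqrt s)\le C/\sqrt L$. The leaves use this channel.

Now take $d$ copies of any channel in $\mathcal S$. By Lemma 3 and (2),
$$\lambda-4s\le\mathbb EZ^2/s\le\lambda .$$
By (3) with $X=Z$, we have $\zeta(Z/\sqrt s)\to0$. Testing against sines and cosines shows that $Z/\sqrt s\to G$ in law, along any sequence of degrees and channels in $\mathcal S$. Lemma 6(b) then gives
$$\mathbb EZ^2-D_L(Z)\ge s\Big(1+\frac{A'-A-o(1)}{L^2}\Big)\ge s .$$

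Choose a rule whose output has information exactly $s$. The output is $s$-regular, and $q\le\tau s$. By (3),
$$\zeta(X/\sqrt s)\le L^{-1/4}/\sqrt2+C\sqrt\tau\le L^{-1/4}.$$
So the output again lies in $\mathcal S$. By induction, $M\ge s>0$. ∎

### 8.10 Proof of Theorem 4

By passing to subsequences, it suffices to let $d\to\infty$ with either $L\to\infty$ or $L$ fixed.

**Case 1: $L\to\infty$.** By Theorems 2 and 3, we only need $\liminf L^2\tau_*\ge A$. If this fails, then $M>0$ at $\tau=A'/L^2$ along a subsequence, for some $0<A'<A$. Take an extremal channel. Since $\eta\le\tau+C_1\tau^2$, Proposition 1 gives
$$L\cdot\mathrm{Wass}(Z/\sqrt M,G)\to0,\qquad L^2D_L(Z/\sqrt M)\le L^2q/M\le A'+o(1).$$
This contradicts Lemma 6(a).

**Case 2: $L$ fixed.** We show that $1+\tau_*\to1/(1-D_L)$. This limit lies in $(1,\pi/2]$. With $G$ independent of $\sigma$, define
$$V_t=\frac{\tanh(t\sigma+\sqrt t\,G)}{\sqrt t}\quad(t>0),\qquad V_0=G,\qquad g(t)=\mathbb EV_t^2-D_L(V_t).$$
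The functional $\sqrt{D_L(\cdot)}$ is 1-Lipschitz in mean square. Hence $g(t)\to g(0)=1-D_L$ as $t\to0$.

*Step 1: $g(t)\le1-D_L$ for all $t>0$.* The variable $\sqrt t\,V_t$ is the posterior mean of $\sigma$ given $\sqrt t\,\sigma+G$. As in Lemma 1, $tg(t)$ is at most the supremum of the information $s$ obtained by partitioning this observation into at most $L$ intervals $J_j$.

Fix such a partition, discard null intervals, and put $p_j(r)=\mathbb P(r+G\in J_j)$. Then $p_j'(r)=\mathbb E[G;\,r+G\in J_j]$. This gives the standard formula for the Fisher information of a quantized sample (see, e.g., [1]):
$$\sum_j\frac{p_j'(r)^2}{p_j(r)}=\mathbb E\big[\mathbb E[G\mid\text{interval containing }r+G]^2\big]\le1-D_L .$$
So the curve $(\sqrt{p_j(r)})_j$ on the unit sphere has speed at most $\frac12\sqrt{1-D_L}$. The angle $\alpha$ between its points at $r=\pm\sqrt t$ is at most $\sqrt{t(1-D_L)}$. If $X$ is the magnetization of the interval index, then by (1),
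$$0\le\cos\alpha=\mathbb E\sqrt{1-X^2}\le\sqrt{1-s}.$$
Therefore $s\le\sin^2\alpha\le t(1-D_L)$.

*Step 2: the limit of one layer.* Fix $\lambda\in[1,2]$ and let $d\to\infty$, so that $\theta\to0$. Suppose that the children are $m$-regular with $m\le a$, and that $a\to t$. Here $m$ may vary with $d$. We claim that
$$\frac{\mathbb EZ^2-D_L(Z)}a\to g(t).\tag{11}$$

Given $\sigma$, the $\xi_i$ are independent, with means $\sigma b_i$ and variances $b_i+\sigma\mathbb E\xi_i^3-b_i^2=b_i(1+O(\theta))$. Moreover,
$$\sum_i\mathbb E\big[|\xi_i|^3\mid\sigma\big]\le C\theta m^{3/2}=o(a^{3/2}).$$
By Lyapunov's central limit theorem, $(T-\sigma a)/\sqrt a\to G$ in law, conditionally on $\sigma$. The same estimate gives $\mathbb E|\Lambda-T|=o(\sqrt a)$. Hence $Z/\sqrt a\to V_t$ in law. The sixth moments are at most $K$, so the convergence also holds in Wasserstein-2 distance. This proves (11).

*Step 3: impossibility.* Let $1\le\lambda<1/(1-D_L)$, and suppose that $M>0$ for arbitrarily large $d$. An extremal channel has $M$-regular children, and Lemma 3 gives $M\le a\le\lambda M$. Pass to a subsequence with $a\to t$. By Lemma 1, (11) and Step 1,
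$$\frac1\lambda\le\frac Ma\le g(t)+o(1)\le1-D_L+o(1),$$
a contradiction.

*Step 4: achievability.* Let $1/(1-D_L)<\lambda\le2$. Choose $s\in(0,1]$ with $\lambda g(\lambda s)>1$. The limit (11) holds along every sequence of $s$-regular children of information $s$. Hence, for large $d$, all such children satisfy $\mathbb EZ^2-D_L(Z)\ge s$. The induction in Section 8.6 gives $M\ge s>0$.

Monotonicity in $\theta$ completes the proof. ∎

## 9 Conclusions

We have shown that restricting messages to $L$ symbols moves the reconstruction threshold by $\Theta(L^{-2})$, for every degree and for arbitrary rules. We have also found the memory needed for a given accuracy near the threshold, and the sharp constant for large degree. Three questions remain. (1) Does $L^2\tau_*(d,L)$ converge for fixed $d$, and can its limit be smaller than $\sqrt3\,\pi/2$? (2) Does the same law hold on Galton–Watson trees, which describe sparse stochastic block models locally? (3) For spins with more than two states, does the exponent $2$ persist whenever the transition at the Kesten–Stigum threshold is continuous?
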